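# On linear programs with sublinearly many constraints for robust model-predictive control using impulse responses of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allwright and Papavasiliou showed that min–max model-predictive control, with an infinity-norm cost and an impulse response depending linearly on $q$ interval-bounded parameters, is equivalent to a linear programming problem with $2q+5$ constraints per predicted output component. Here an exactly equivalent linear programming problem is derived which, for a fixed number of inputs and a fixed impulse-response length, needs only $O(q^{1-c})$ constraints per component, with $c>0$. No assumption is made about the impulse-response coefficients. The improvement is asymptotic in $q$: the exponent $c$ is very small and the implied constant is very large.

*Keywords:* Model predictive control; robust control; linear programming; extended formulations; zonotopes.

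## 1. Introduction

Robust Model Predictive Control (MPC) chooses, at each sampling instant, the controls which perform best against the least favourable member of a family of models. For impulse-response models with $q$ interval-bounded parameters and an infinity-norm cost, Campo and Morari [1] expressed that choice as a linear program whose number of constraints is exponential in $q$. Allwright and Papavasiliou [2] made the number linear in $q$. Their program and related later work are reviewed in Section 2.

This paper shows that linear growth is not necessary. An equivalent linear program is obtained in Section 3 whose number of constraints grows only as $q^{1-c}$, provided the uncertain part of the impulse response of each output lies in a space of fixed dimension $n$. That always holds when the number of inputs and the response length are fixed. The constant $c>0$ depends only on $n$.

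## 2. The min–max problem and existing linear programming formulations

Consider a system with $m$ inputs, $r$ outputs and an impulse response of length $N$. At time $t$, let $u\in R^{mM}$ contain the controls $u^t,\dots,u^{t+M-1}$ and let $v$ contain the known past controls. Write $\langle q\rangle=\{1,\dots,q\}$. The predicted outputs are

$$y^{t+l}(\xi,u,v)=\sum_{i=1}^N\sum_{j=1}^q \xi_jH^i_j\,u^{t+l-i},\qquad l\in\langle M\rangle,$$

where the $H^i_j\in R^{r\times m}$ are given and $\xi$ belongs to $\Xi=\{\xi:|\xi_j-\bar\xi_j|\le\Delta_j,\ \forall j\in\langle q\rangle\}$. For a desired output sequence $s$, the problem treated in [2] is

$$\text{(P1)}\qquad \min_u\max_{\xi\in\Xi}\|y(\xi,u,v)-s\|_\infty$$

$$\text{subject to}\quad u^L\le u\le u^U,\qquad y^L\le y(\xi,u,v)\le y^U,\ \ \forall\xi\in\Xi .$$

Let $\chi_l\in R^{mN}$ be formed by stacking $u^{t+l-1},\dots,u^{t+l-N}$, and let $h_{jp}\in R^{mN}$ be row $p$ of $[H^1_j\cdots H^N_j]$. As $\xi$ ranges over $\Xi$, the component $y_p^{t+l}$ covers the interval with centre and half-width

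$$\alpha_{lp}=\sum_{j=1}^q\bar\xi_j\,h_{jp}\cdot\chi_l,\qquad \beta_{lp}=\sum_{j=1}^q\Delta_j|h_{jp}\cdot\chi_l|. \tag{2.1}$$

Hence P1 has the same feasible controls, optimal value and optimal controls as

$$\text{(P2)}\qquad\min_{u,\theta,\gamma}\ \theta$$

subject to $u^L\le u\le u^U$ and, for all $l\in\langle M\rangle$ and $p\in\langle r\rangle$,

$$\pm(\alpha_{lp}-s_p^{t+l})+\gamma_{lp}\le\theta,\qquad (y^L)^{t+l}_p+\gamma_{lp}\le\alpha_{lp}\le (y^U)^{t+l}_p-\gamma_{lp}, \tag{2.2}$$

$$\gamma_{lp}\ge\beta_{lp}. \tag{2.3}$$

The program in [2] assigns a variable to each absolute value. Apart from the bounds on $u$, it has $(2q+5)rM$ constraints. The robust counterpart obtained by duality [3] is also linear in $q$. Independent bounds on the impulse-response coefficients are treated in [4], and structure-exploiting interior-point methods in [5]. Sparsification [6] removes the dependence on $q$, but only approximates $\beta_{lp}$.

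Exact savings are studied in the theory of extended formulations, since $\beta_{lp}$ is the support function of a zonotope with $q$ generators. Shitov's theorem on polygons [7] gives $O(q^{2/3})$ inequalities when that zonotope is planar. Bounds of the order of the square root of the number of vertices are known for certain random polytopes [8], and for polygons if a difference of two linear programs is allowed [9]. In dimension $n\ge3$, however, a zonotope can have of order $q^{n-1}$ vertices, so even a general square-root bound would not improve on [2].

The following will be established in Section 3.

**Theorem.** *For each $n\ge2$ there are constants $c\in(0,1)$ and $C_0$, depending only on $n$, with the following properties.*

*(i) For any $a^1,\dots,a^q\in R^n$ there are real matrices $G_1,G_2,G_3$, each with $J\le\min\{2q+1,\,C_0q^{1-c}\}$ rows, such that*

$$\gamma\ge\sum_{j=1}^q|a^j\cdot x|\iff G_1x+G_2\gamma+G_3\omega\ge0\ \text{ for some }\omega\in R^J. \tag{2.4}$$

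*(ii) Suppose that, for each $p$, the vectors $\Delta_jh_{jp}$ span a space of dimension at most $n$, as is always so if $n\ge mN$. Then P1 is equivalent to a linear program with no equality constraints and, apart from the bounds on $u$, at most $(4+\min\{2q+1,\,C_0q^{1-c}\})\,rM$ inequality constraints.*

## 3. Derivation of a linear program with sublinearly many constraints

Following Yannakakis [10], the program will be obtained from a nonnegative factorization of a matrix of slacks. The idea of sharing rank-one terms between diagonal blocks, and paying for the resulting errors from the other blocks, comes from [7] and [8]. The main task here is to make that sharing recursive for sums of absolute values in any dimension.

Let $A\subset R^n$ be a finite set in general position, meaning that any $n$ of its vectors are independent. Let $X,Z\subset R^n$ be finite sets with $a\cdot x\ne0$ and $a\cdot z\ne0$ for all $a\in A$, $x\in X$, $z\in Z$. Say that $a$ *separates* $(x,z)$ if $(a\cdot x)(a\cdot z)<0$, and that $z$ *splits* a set if $a\cdot z$ takes both signs on it. For $U\subset A$ put

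$$S_U(x,z)=\sum_{a\in U\text{ separating }(x,z)}|a\cdot x|,\qquad W_U(x,z)=\max_{a\in U\text{ separating }(x,z)}|a\cdot x|, \tag{3.1}$$

where an empty maximum is zero.

A *term* is a function $\phi(x)\psi(z)$ with $\phi,\psi\ge0$. The restriction of a term to a product set, extended by zero, is again a term. Each $S_{\{a\}}$ is a sum of two terms. Steps 1–9 will show that

$$S_A\text{ is a sum of }O(|A|^{1-c})\text{ terms}. \tag{3.2}$$

All implied constants depend only on $n$. Use will be made of Ramsey's theorem, the Erdős–Szekeres theorem on monotone subsequences, and the fact that $d$ affine functions on $R^n$ have at most $(2d+1)^n$ sign patterns.

**Step 1: absorbing a small error.** If $T$ is a term and $\rho\ge1$ is an integer, then

$$\operatorname{rank}E\le\rho,\quad |E|\le T/\rho\quad\Longrightarrow\quad T+E\text{ is a sum of }2\rho\text{ terms}. \tag{3.3}$$

To see this, discard the zero rows and columns of $T$ and rescale so that $T=1$. Choose, from the columns of $E$, a basis of maximum volume for its column space, and pad it with zero vectors. By Cramer's rule, $E=\sum_{i=1}^\rho e_i(x)f_i(z)$ with $|e_i|\le1/\rho$ and $|f_i|\le1$. Then

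$$1+E=\tfrac12\sum_{i=1}^\rho\big[(\rho^{-1}+e_i)(1+f_i)+(\rho^{-1}-e_i)(1-f_i)\big].$$

**Step 2: ordered blocks.** Put $\Gamma=5n^4$. Whenever linear coordinates $a_1,\dots,a_n$ are chosen on $R^n$, set $a_0=1$, and call the quantities $a_{k'}/a_k$ with $0\le k,k'\le n$ the *ratios*.

For every $B$ there is an $\varepsilon=\varepsilon(n,B)\in(0,1)$ such that, if $|A|\ge1/\varepsilon$, one can choose coordinates, vectors $g^0,\dots,g^B\in A$ (the *guards*), and disjoint sets $A_1,\dots,A_B$ of other vectors of $A$, with these properties:

- (a) The guards have positive coordinates, and every ratio is weakly monotone along $g^0,\dots,g^B$. For distinct $k,k'\ge1$, the ratio increases or decreases by a factor of at least $\Gamma$ at each step.
- (b) $|A_i|\ge\varepsilon|A|$ and $A_i\subset\Omega_i$. Here $\Omega_i$ is the polytope of vectors with positive coordinates for which each ratio lies between its values at $g^{i-1}$ and $g^i$.

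Rapidly growing coordinate ratios of this kind are used in [11]. A proof of the form needed here follows.

Order $A$ arbitrarily. For $k\in\langle n-1\rangle$, write an increasing $(n+2)$-tuple as

$$(d^1,\dots,d^{k-1},a^1,a^2,a^3,a^4,w^{k+2},\dots,w^n).$$

Put $[ij]=\det(d^1,\dots,d^{k-1},a^i,a^j,w^{k+2},\dots,w^n)$, and call the tuple *$k$-good* if $|[13][24]|\ge\Gamma|[12][34]|$.

Every sufficiently long subsequence contains a $k$-good tuple. Indeed, take the quotient by its first $k-1$ and last $n-k-1$ vectors. In suitable coordinates on the quotient plane, the remaining vectors have distinct finite slopes $t_i$, and the condition becomes

$$|t_3-t_1||t_4-t_2|\ge\Gamma|t_2-t_1||t_4-t_3|.$$

Take $2\Gamma+2$ vectors with monotone slopes. If the smallest consecutive gap is among the first $\Gamma+1$ gaps, use its endpoints as $a^1,a^2$ and the last two vectors as $a^3,a^4$. Otherwise make the symmetric choice.

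Colour each tuple by the set of $k$ for which it is good. By Ramsey's theorem and the last paragraph, every sufficiently long sequence has a subsequence of any prescribed length in which all tuples are good for all $k$. Let $d^1,\dots,d^{n-1}$ be its first vectors and $w^2,\dots,w^n$ its last, and put

$$\lambda_k(a)=\det(d^1,\dots,d^{k-1},a,w^{k+1},\dots,w^n),\qquad k\in\langle n\rangle .$$

These nonzero forms are independent, because $\lambda_k(d^i)=0$ for $i<k$ and $\lambda_k(d^k)\neq0$ for $k<n$. Goodness, with $a^1=d^k$ and $a^4=w^{k+1}$, says that $|\lambda_{k+1}/\lambda_k|$ grows by a factor of at least $\Gamma$ between successive middle vectors. Pass to a subsequence $g^0,a^1,g^1,\dots,a^B,g^B$ of the middle vectors on which each $\lambda_k$ has constant sign and monotone absolute value. Call the resulting list $(d,w,g,a)$, which has $2n+2B-1$ members, a configuration.

Every subset of $A$ of a certain fixed size therefore contains a configuration. Double counting gives at least $\varepsilon|A|^{2n+2B-1}$ configurations when $|A|\ge1/\varepsilon$, for a suitable $\varepsilon$. So some $(d,w,g)$ has at least $\varepsilon|A|^B$ completions. Let $A_i$ consist of the vectors which occur as $a^i$ in them. Then $\prod_i|A_i|\ge\varepsilon|A|^B$, so each $|A_i|\ge\varepsilon|A|$. The coordinates $a_k=\pm\lambda_k(a)$ give (a) and (b), and the strict growth of $a_2/a_1$ gives disjointness.

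**Step 3: a tree and an induction hypothesis.** Fix

$$D=5n^3,\qquad C=4^{2D+1}(n+1)^2,\qquad b=(2C)^n,\qquad B=b^{2D}.$$

For an integer $h\ge1$, and $0\le j\le h$, define

$$K=(2C)^h,\qquad F_j=(2K+1)^n(CB/b)^j,\qquad \rho_j=(n+1)(CB)^j,$$

$$\eta^{-1}=K(8n)^hF_h\rho_h,\qquad \delta_j=K\eta(8n)^j .$$

Then $\eta^{-1}$ is an integer and

$$\delta_jF_j\rho_j\le1. \tag{3.4}$$

Apply Step 2 to $A$, then to each $A_i$, and so on to depth $h$. Each internal node of the resulting tree has its own coordinates. Each leaf has at least $\varepsilon^h|A|$ vectors, and they lie in one polytope $\Omega_i$ for each of its $h$ ancestors.

For each of those polytopes and each of its ratios, divide the interval from zero to the maximum of the ratio into $1/\eta$ equal parts. The dividing points correspond to at most $h(n+1)^2/\eta$ affine functions on $R^n$. Suppose that

$$\varepsilon^h|A|\ge K\big(2h(n+1)^2/\eta+1\big)^n, \tag{3.5}$$

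which also justifies all the applications of Step 2. Then each leaf contains a set $L$ of $K$ vectors with the same sign pattern. So $L$ lies in a polytope $P_L$, defined by at most $2h(n+1)^2$ inequalities, which is contained in each of those $\Omega_i$ and satisfies, in the corresponding coordinates,

$$\Big|\frac{a_{k'}}{a_k}-\frac{\tilde a_{k'}}{\tilde a_k}\Big|\le\eta\max_{w\in\Omega_i}\frac{w_{k'}}{w_k},\qquad\forall a,\tilde a\in P_L,\quad 0\le k,k'\le n. \tag{3.6}$$

Retain only the sets $L$ and the guards. Say that $x$ is *near* $L$ if $a\cdot x=0$ for some $a\in P_L$. If $U$ is the set retained at and below a node, let $\widehat W_U(x,z)$ be the maximum of $W_U(x,z)$ and the numbers $\eta^{-1}W_L(x,z)$, taken over the leaves $L\subset U$ such that $x$ is near $L$ and $z$ splits $L$.

The following will be proved for every node at height $j$.

> $(\mathrm I_j)$ $S_U$ is a sum of $R_j$ *ordinary* terms and $F_j$ *tracked* terms, zero terms being allowed. Each tracked term is at most $\delta_j\widehat W_U$, and the $x$-factors of the tracked terms span a space of dimension at most $\rho_j$.

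Here

$$R_0=O(h^n),\qquad R_{j+1}=BR_j+O(\rho_{j+1}). \tag{3.7}$$

For $j=0$ there are three kinds of pairs $(x,z)$.

- Those for which $z$ does not split $L$ require two ordinary terms.
- If $z$ splits $L$ and $x$ is not near $L$, then $a\cdot x$ has one sign on $P_L$. Express each $a\in L$ as a convex combination of the vertices $w$ of $P_L$. For each of the two signs, this gives one ordinary term per vertex, with $x$-factor $|w\cdot x|$. There are $O(h^n)$ vertices.
- For the remaining pairs use one tracked term for each sign pattern of $z$ on $L$. There are at most $F_0$ patterns. The $x$-factors are the restrictions, to the $x$ near $L$, of $\frac12\sum_{a\in L}\big(|a\cdot x|-\operatorname{sgn}(a\cdot z)\,a\cdot x\big)$, so they span at most $n+1$ dimensions. Each such term is at most $KW_L\le\delta_0\widehat W_L$ on its support.

That proves $(\mathrm I_0)$. In Steps 4–8, fix a node at height $j+1$, with retained set $U$, whose children have retained sets $U_i\subset\Omega_i$ satisfying $(\mathrm I_j)$. Use the coordinates of that node, and write $a\cdot x=\sum_{k=1}^nx_ka_k$. *Block* $i$ refers to $\Omega_i$, together with $U_i$ and the guards $g^{i-1},g^i$.

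**Step 4: grouping the blocks.** Call block $i$ *regular* for $x$, with *leading index* $k\in\langle n\rangle$, if $|x_{k'}|a_{k'}\le|x_k|a_k/(2n^2)$ on $\Omega_i$ for every other $k'\in\langle n\rangle$. In that case

$$|a\cdot x-x_ka_k|\le|x_k|a_k/(2n),\qquad\forall a\in\Omega_i. \tag{3.8}$$

Adjacent regular blocks share a guard, so they have the same leading index and the same sign of $a\cdot x$.

Since $\Omega_i$ is connected, on an irregular block some quotient $|x_k|a_k/(|x_{k'}|a_{k'})$, with $k\ne k'$ and $x_kx_{k'}\ne0$, takes a value in $[1/(2n^2),2n^2]$. As $\Gamma>4n^4$, each pair $\{k,k'\}$ accounts for at most two blocks. Hence at most $n^2$ blocks are irregular for $x$. The same definitions and conclusions apply to $z$.

For $k\in\langle n\rangle$ let $e(k)=+$ if $g^i_k$ is nondecreasing in $i$, and $e(k)=-$ otherwise. Let $k(a,x)$ be the least $k\in\langle n\rangle$ maximizing $|x_k|a_k$. For a pair of signs $\tau=(\tau_-,\tau_+)$ put

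$$\mu(x,i,\tau)=\frac1{2n}\max\big\{|a\cdot x|:\ a\in U_i,\ \operatorname{sgn}(a\cdot x)\ne\tau_{e(k(a,x))}\big\}. \tag{3.9}$$

A block is *marked* for $z$ if it is irregular for $z$. It is marked for $x$ if it is irregular for $x$, or if one of the inequalities

$$\mu(x,i,\tau)\ge|x_k|a_k\qquad(i\text{ irregular for }x,\ \ \tau\in\{\pm1\}^2,\ \ k\in\langle n\rangle)$$

holds at exactly one of its two guards. By monotonicity each inequality marks at most one block. So $x$ and $z$ each have at most $n^2+4n^3\le D$ marked blocks.

At *level* $\ell\in\langle 2D\rangle$, divide the blocks into consecutive *groups* of $b^\ell$ blocks, and each group into $b$ consecutive *sections* of $b^{\ell-1}$ blocks. A level is *bad* for $x$, or for $z$, if some group has marked blocks in two different sections. At a bad level, fewer groups than sections contain marks, and the groups are the sections of the next level. So each of $x$ and $z$ has fewer than $D$ bad levels.

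Partition $X$ and $Z$ according to their sets of bad levels. On each of the at most $4^{2D}$ resulting product sets, choose a level which is bad for neither.

Until the end of Step 7, fix one such product set and one group at its level. Let $\bar g^0,\dots,\bar g^b$ be the guards bounding the sections. Consider only those $x$ which have an irregular block in the group, and those $z$ which split some $U_i$ in the group. Their marked blocks in the group lie in single sections, numbered $\sigma(x)$ and $\sigma(z)$.

For $z$, with $\sigma=\sigma(z)$, let $\tau_-$ and $\tau_+$ be the signs of $\bar g^{\sigma-1}\cdot z$ and $\bar g^\sigma\cdot z$. Then $a\cdot z$ has sign $\tau_-$ on all earlier sections and sign $\tau_+$ on all later ones.

Given $\tau$, let $\hat x_0$ be the maximum of $\mu(x,i,\tau)$ over the blocks of the group which are irregular for $x$. Let $\hat x_k=|x_k|$ for $k\ge1$, and let $\kappa(a)$ be the least $k\in\{0,\dots,n\}$ maximizing $\hat x_ka_k$. The marking rule makes $\kappa$ constant on each block unmarked for $x$. Thus $\kappa$ equals $k_-:=\kappa(\bar g^{\sigma(x)-1})$ on all sections before $\sigma(x)$, and equals $k_+:=\kappa(\bar g^{\sigma(x)})$ on all sections after it.

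The *types* $(\tau,k_-,k_+)$ partition the pairs under consideration into at most $4(n+1)^2$ product sets. Fix a type which occurs.

For $0\le k\le n$, let $\hat z_k$ be the maximum of $\min\{a_k,\tilde a_k\}$ over retained vectors $a,\tilde a$ of section $\sigma(z)$, guards included, with $a\cdot z<0<\tilde a\cdot z$. Then $\hat z_k>0$ and $\hat z_0=1$. Any inequality $\zeta'a_{k'}\le\zeta a_k$, with $\zeta,\zeta'\geq 0$, which holds on that section also holds for $\hat z$. Moreover, for every retained vector $a$ of the group and every $k\ge1$,

$$\operatorname{sgn}(a\cdot z)\ne\tau_{e(k)}\quad\Longrightarrow\quad a_k\le\hat z_k. \tag{3.10}$$

To verify (3.10), suppose that $e(k)=+$, the other case being symmetric. The vector $a$ cannot be in a later section than $\sigma=\sigma(z)$. If it is in section $\sigma$, pair it with $\bar g^\sigma$, which has the opposite sign and satisfies $\bar g^\sigma_k\ge a_k$. If it is earlier, then $\tau_-\ne\tau_+$, so $a_k\le\bar g^{\sigma-1}_k\le\hat z_k$.

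**Step 5: an upper bound within a section.** Suppose that block $i$, in section $\sigma$, is irregular for $x$, and that $z$ splits $U_i$. Then $\sigma(x)=\sigma(z)=\sigma$. Let $k\in\{0,\dots,n\}$ and $\zeta>0$ satisfy

$$\hat x_{k'}a_{k'}\le\zeta a_k,\qquad 0\le k'\le n, \tag{3.11}$$

at $a=\bar g^{\sigma-1}$ and $a=\bar g^\sigma$. By monotonicity (3.11) holds throughout the section, and hence for $\hat z$. It will be shown that

$$\widehat W_{U_i}(x,z)\le4n\zeta\hat z_k. \tag{3.12}$$

Let $a\in U_i$ separate $(x,z)$ and put $k'=k(a,x)$. One of $a\cdot x$ and $a\cdot z$ has sign different from $\tau_{e(k')}$. In the first case $|a\cdot x|\le2n\hat x_0$, by (3.9). In the second $|a\cdot x|\le n\hat x_{k'}\hat z_{k'}$, by (3.10). Therefore $W_{U_i}\le2n\zeta\hat z_k$.

Now suppose also that $a$ belongs to a leaf $L$, where $x$ is near $L$ and $z$ splits $L$. The bound required is $|a\cdot x|\le4n\eta\zeta\hat z_k$. Take $a^\circ\in P_L$ with $a^\circ\cdot x=0$. By (3.6) and (3.11),

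$$\frac{|a\cdot x|}{a_k}=\Big|\sum_{d=1}^nx_d\Big(\frac{a_d}{a_k}-\frac{a^\circ_d}{a^\circ_k}\Big)\Big|\le n\eta\zeta .$$

That suffices if $a_k\le2\hat z_k$.

Otherwise $a_k>2\hat z_k$, so $k\ge1$. Since $z$ splits $L$, some $\tilde a\in L$ has $\tilde a_k\le\hat z_k$. Let $g=\bar g^{\sigma-1}$ if $e(k)=+$ and $g=\bar g^\sigma$ if $e(k)=-$, so that $g$ minimizes coordinate $k$ over the section. Applying (3.6) to the ratio $a_0/a_k$ gives

$$\frac1{2\hat z_k}\le\frac1{\tilde a_k}-\frac1{a_k}\le\frac\eta{g_k},\qquad\text{so}\qquad g_k\le2\eta\hat z_k .$$

By (3.10), $a\cdot z$ has sign $\tau_{e(k)}$, and so $a\cdot x$ does not. If $e(k')=e(k)$, then (3.9) gives $|a\cdot x|\le2n\hat x_0\le2n\zeta g_k$. If $e(k')\ne e(k)$, then $a_{k'}\le g_{k'}$, so $|a\cdot x|\le n\hat x_{k'}g_{k'}\le n\zeta g_k$. In both cases $|a\cdot x|\le4n\eta\zeta\hat z_k$, which proves (3.12).

Abbreviate $\hat x_{k_\pm}$ and $\hat z_{k_\pm}$ to $\hat x_\pm$ and $\hat z_\pm$. These numbers are positive. Put $\nu_\sigma=\bar g^\sigma_{k_+}/\bar g^\sigma_{k_-}$. The definition of $k_\pm$ gives

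$$\nu_{\sigma(x)-1}\le\hat x_-/\hat x_+\le\nu_{\sigma(x)}. \tag{3.13}$$

The monotone sequence $\nu_\sigma$ is nondecreasing. This is clear if $k_-=k_+$. If $k_-\ne k_+$, one inequality in (3.13) is strict, because otherwise both indices would be maximizers at both guards, contrary to the choice of the least one. Consequently

$$\hat z_+/\hat z_-\le\nu_{\sigma(z)}. \tag{3.14}$$

By (3.13), condition (3.11) holds for $(k,\zeta)=(k_-,\nu_\sigma\hat x_+)$ and for $(k,\zeta)=(k_+,\hat x_-/\nu_{\sigma-1})$. Thus

$$\widehat W_{U_i}(x,z)\le4n\min\{\nu_\sigma\hat x_+\hat z_-,\ \hat x_-\hat z_+/\nu_{\sigma-1}\}. \tag{3.15}$$

**Step 6: a lower bound between sections.** Suppose that $\sigma(x)\ne\sigma(z)$. Put $k=k_+$ if $\sigma(x)<\sigma(z)$, and $k=k_-$ otherwise, so that $\kappa=k$ throughout section $\sigma(z)$.

If $k\ge1$, every block of that section is regular for $x$ with leading index $k$, so $a\cdot x$ has one sign there. One of the two vectors defining $\hat z_k$ therefore separates $(x,z)$. By (3.8), that vector $a$ satisfies

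$$\hat x_k\hat z_k\le|x_k|a_k\le2|a\cdot x|. \tag{3.16}$$

If $k=0$, then $\hat x_0>0$ and $\hat x_{k'}\hat z_{k'}\le\hat x_0$ for all $k'$. By (3.9), some block $i$ of the group, irregular for $x$, contains an $a\in U_i$ with $|a\cdot x|=2n\hat x_0$ and $\operatorname{sgn}(a\cdot x)\ne\tau_{e(k')}$, where $k'=k(a,x)$. If $a$ did not separate $(x,z)$, then (3.10) would give $|a\cdot x|\le n\hat x_{k'}\hat z_{k'}\le n\hat x_0$, a contradiction. So $a$ separates $(x,z)$, and

$$\hat x_0\hat z_0\le|a\cdot x|. \tag{3.17}$$

Here $z$ does not split $U_i$, because block $i$ is in section $\sigma(x)$.

In either case,

$$\hat x_k\hat z_k\le2W_U(x,z). \tag{3.18}$$

**Step 7: merging tracked terms.** Call $(x,z)$ *hard* for block $i$ if that block is irregular for $x$ and $z$ splits $U_i$. The hard pairs form a product set. Restrict each tracked term of each block in the group to the pairs of the fixed type which are hard for that block. Every section then has a list of $b^{\ell-1}F_j$ terms.

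Let $\phi_\sigma\psi_\sigma$, $\sigma\in\langle b\rangle$, be the terms occupying one position in those lists. The factor $\phi_\sigma$ vanishes unless $\sigma(x)=\sigma$, and $\psi_\sigma$ vanishes unless $\sigma(z)=\sigma$. Take both factors of a zero term to be zero. Put

$$P^\pm_\sigma=\max_x\frac{\phi_\sigma(x)}{4n\delta_j\hat x_\pm},\qquad Q^\pm_\sigma=\max_z\frac{\psi_\sigma(z)}{\hat z_\pm}.$$

From $(\mathrm I_j)$ and (3.13)–(3.15),

$$P^+_\sigma Q^-_\sigma\le\nu_\sigma,\qquad P^-_\sigma Q^+_\sigma\le1/\nu_{\sigma-1},\qquad P^+_\sigma\le\nu_\sigma P^-_\sigma,\qquad Q^-_\sigma\le\nu_\sigma Q^+_\sigma. \tag{3.19}$$

Set $\pi_0=1$. For $\sigma=1,\dots,b$ in turn, rescale the two factors of a nonzero term, keeping their product fixed, so that $Q^+_\sigma=1/\pi_{\sigma-1}$. Then set $\pi_\sigma=\max\{\pi_{\sigma-1},P^+_\sigma\}$. It follows that

$$P^-_\sigma\le\frac{\pi_{\sigma-1}}{\nu_{\sigma-1}},\qquad Q^-_\sigma\le\frac{\nu_\sigma}{\pi_\sigma},\qquad\frac{\pi_\sigma}{\nu_\sigma}\le\frac{\pi_{\sigma-1}}{\nu_{\sigma-1}}. \tag{3.20}$$

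The first of these comes from the second inequality in (3.19). The second comes from the first inequality in (3.19) if $\pi_\sigma=P^+_\sigma$, and from the fourth if $\pi_\sigma=\pi_{\sigma-1}$. The third comes from $P^+_\sigma/\nu_\sigma\le P^-_\sigma$ and $\nu_\sigma\ge\nu_{\sigma-1}$.

Since $\pi_\sigma$ is nondecreasing, $P^+_\sigma Q^+_{\sigma'}\le\pi_\sigma/\pi_{\sigma'-1}\le1$ for $\sigma<\sigma'$. By (3.20), $P^-_\sigma Q^-_{\sigma'}\le1$ for $\sigma>\sigma'$.

Replace the $b$ terms by the single *merged* term $\big(\sum_\sigma\phi_\sigma\big)\big(\sum_\sigma\psi_\sigma\big)$. Where $\sigma(x)=\sigma(z)$, it equals their sum, which has at most one nonzero member. Where $\sigma(x)\ne\sigma(z)$, their sum is zero and, with $k$ as in Step 6,

$$\text{merged term}\le4n\delta_j\,\hat x_k\hat z_k. \tag{3.21}$$

By (3.18) and $\widehat W_{U_i}\le\widehat W_U$, every merged term is at most $8n\delta_j\widehat W_U=\delta_{j+1}\widehat W_U$.

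The merged terms, for all list positions, types, groups and product sets of Step 4, will be the tracked terms of the node. A product set with level $\ell$ contributes at most

$$(B/b^\ell)\cdot4(n+1)^2\cdot b^{\ell-1}F_j$$

of them, so there are at most $CBF_j/b=F_{j+1}$ altogether. The $x$-factors of each child have been restricted in at most $C$ ways and then combined linearly. Hence the new $x$-factors span at most $CB\rho_j=\rho_{j+1}$ dimensions.

**Step 8: correcting the error.** Let $E$ be the sum of the merged terms minus the sum of the terms which they replace. Let $S^*$ be obtained from $S_U$ by omitting each $S_{U_i}$ on the pairs hard for block $i$. On those pairs $S_{U_i}$ is given by the restricted ordinary and tracked terms of that child. Therefore

$$S_U=(BR_j\text{ ordinary terms})+(\text{merged terms})+(S^*-E). \tag{3.22}$$

It remains to express $S^*-E$ as a sum of $O(\rho_{j+1})$ terms.

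Classify each $x$ by its irregular and marked blocks, its leading indices and signs on regular blocks, and its indices $k_\pm$ for all relevant levels, groups and $\tau$. Classify each $z$ by its marked blocks and by the set of signs which it takes on each guard and each $U_i$. The number of classes is bounded in terms of $n$, so it is enough to work on the product of one $x$-class and one $z$-class.

For $k\ge1$, let $V_k$ consist of the retained vectors, guards included, of the blocks which are regular for $x$ with leading index $k$. Let $V_0$ be the union of those $U_i$ for which block $i$ is irregular for $x$ and $z$ does not split $U_i$. These sets are disjoint and are fixed on the product considered. Also, $S^*$ is $\sum_{k=0}^nS_{V_k}$ plus the contributions of any remaining guards, which need two terms each. Define

$$T_0=S_{V_0},\qquad T_k=|x_k|\sum_{a\in V_k\text{ separating }(x,z)}a_k\quad(k\ge1).$$

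On this product $T_0$ depends only on $x$, while for $k\ge1$ the set of separating vectors in $V_k$ depends only on $z$. So every $T_k$ is a term.

For $k\ge1$, the matrix $S_{V_k}-T_k$ is linear in $x$ and so has rank at most $n$. By (3.8) its absolute value is at most $T_k/(2n)$. By (3.3), $S_{V_k}-\frac12T_k$ is therefore a sum of $2n$ terms. For $k=0$ it is a single term.

On this product, each merged term contributes to $E$ either in full or not at all. Write $E=\sum_{k=0}^nE_k$, collecting the contributions according to the index $k$ of Step 6. Then $\operatorname{rank}E_k\le\rho_{j+1}$. The separating vector found in Step 6 belongs to $V_k$, so (3.16) and (3.17) give $\hat x_k\hat z_k\le T_k$ for each contribution. By (3.21) and (3.4),

$$0\le E_k\le4n\delta_jF_{j+1}T_k\le T_k/(2\rho_{j+1}).$$

By (3.3), $\frac12T_k-E_k$ is a sum of $2\rho_{j+1}$ terms. Adding these decompositions deals with $S^*-E$, and establishes $(\mathrm I_{j+1})$ with (3.7).

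**Step 9: counting the terms.** At the root, (3.7) and the choices of $K$ and $b$ give

$$R_h=O\big(h^nB^h+(CB)^h\big)=O\big((CB)^h\big),\qquad F_h\le3^n(CB)^h .$$

On the other hand, $|U|\ge KB^h=2^h(CB)^h$. So $S_U$ is a sum of $O(2^{-h}|U|)$ terms.

Both $K$ and $\eta^{-1}$ grow at most exponentially in $h$. Hence (3.5) holds whenever $|A|\ge C_1^h$, for a constant $C_1\ge2$ depending only on $n$. Starting with $|A|=q$, remove such sets $U$ repeatedly until fewer than $C_1^h$ vectors are left, and use two terms for each of those. Since $S_A$ is additive over disjoint subsets, it is a sum of

$$O(2^{-h}q+C_1^h)$$

terms. Taking $h=\lfloor\log q/\log(2C_1)\rfloor$ proves (3.2), with $c=\log2/\log(2C_1)$. The values $q<2C_1$ are covered by the implied constant.

**Step 10: the linear program.** Let $a^1,\dots,a^q\in R^n$ be arbitrary. Zero vectors may be discarded. Put $f(x)=\sum_j|a^j\cdot x|$. Let $Z$ contain one point from each open cell of the arrangement of hyperplanes $a^j\cdot z=0$, and put $d_z=\sum_j\operatorname{sgn}(a^j\cdot z)a^j$. Then $f(x)=\max_{z\in Z}d_z\cdot x$.

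The epigraph of $f$ is a polyhedral cone. It is therefore generated by $(0,1)$ and the points $(x,f(x))$ for $x$ in some finite set $X$ of nonzero vectors. On $X\times Z$,

$$f(x)-d_z\cdot x=2\sum_j\max\{0,\,-\operatorname{sgn}(a^j\cdot z)\,a^j\cdot x\}. \tag{3.23}$$

Keep $X$ and $Z$ fixed and perturb the $a^j$ to a set $A$ in general position, with no $a\cdot x$ equal to zero. The right side of (3.23) becomes $2S_A$, and it converges to its original value as the perturbation vanishes. Apply (3.2), normalizing each $z$-factor to have maximum one. The $x$-factors are then bounded, so a subsequence of the factorizations converges. Thus

$$f(x)-d_z\cdot x=\sum_{i=1}^{J-1}\phi_i(x)\psi_i(z)\quad\text{on }X\times Z,$$

with $\phi_i,\psi_i\ge0$ and $J\le C_0q^{1-c}$.

Consider the following equations in $w=(w_0,\dots,w_{J-1})$:

$$\gamma-d_z\cdot x=w_0+\sum_{i=1}^{J-1}w_i\psi_i(z),\qquad\forall z\in Z. \tag{3.24}$$

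If they have a solution $w\ge0$, then $\gamma\ge f(x)$. Conversely, they have such a solution at each generator of the epigraph, and hence at each of its points.

The epigraph spans $R^{n+1}$, so without the sign restriction (3.24) is solvable for every $(x,\gamma)$. Its general solution can therefore be written as $w=G_1x+G_2\gamma+G_3\omega$ with $\omega\in R^J$. That gives (2.4). When $2q+1$ is smaller than $J$, use instead the inequalities $-\omega_j\le a^j\cdot x\le\omega_j$ and $\sum_j\omega_j\le\gamma$. Part (i) of the theorem follows.

Under the hypothesis of part (ii), there are matrices $\Pi_p\in R^{n\times mN}$ and vectors $a^{jp}\in R^n$ with $\Delta_jh_{jp}=\Pi_p'a^{jp}$. Then $\beta_{lp}=\sum_j|a^{jp}\cdot\Pi_p\chi_l|$. Apply (2.4) for each $p$, obtaining matrices $G_{1p},G_{2p},G_{3p}$, and substitute for (2.3). This shows that P2 is equivalent to

$$\text{(P3)}\qquad\min_{u,\theta,\gamma,\omega}\ \theta$$

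subject to $u^L\le u\le u^U$ and, for all $l\in\langle M\rangle$ and $p\in\langle r\rangle$,

$$\pm(\alpha_{lp}-s_p^{t+l})+\gamma_{lp}\le\theta,$$

$$(y^L)^{t+l}_p+\gamma_{lp}\le\alpha_{lp}\le (y^U)^{t+l}_p-\gamma_{lp},$$

$$G_{1p}\Pi_p\chi_l+G_{2p}\gamma_{lp}+G_{3p}\omega_{lp}\ge0 .$$

Since $\alpha_{lp}$ and $\chi_l$ are linear in $(u,v)$, P3 is a linear program. It has the number of constraints stated in part (ii), and the same feasible controls, optimal value and optimal controls as P1. The proof is complete.

## 4. Concluding remarks

For fixed $n$, program P3 has $O(q^{1-c}rM)$ constraints besides the control bounds, compared with $(2q+5)rM$ in [2]. It never has more, and it introduces no conservatism. The matrices $G_{ip}$ do not depend on $v$, $s$, $M$ or the input and output bounds, so they can be determined once, off-line.

The saving concerns the number of constraints, and it appears only when $q$ is extremely large relative to $n$. The matrices may be dense and badly scaled. No reduction in solution time is claimed.

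There are limits to any improvement of (2.4). Imposing $\gamma=\sum_ja^j\cdot x$ and $x_n=1$ turns it into a lifted description of $\{x:x_n=1,\ a^j\cdot x\ge0,\ \forall j\}$, which can be any polytope with $q$ facets in dimension $n-1$. Some $q$-gons need $\Omega(\sqrt q)$ inequalities in every lifted description [12], so part (i) cannot hold with $c>1/2$ when $n\ge3$. Some polytopes with at most $q$ facets and dimension $q^{o(1)}$ need $q^{1-o(1)}$ inequalities [8], so part (i) cannot hold with both $c$ independent of $n$ and $C_0$ polynomial in $n$. The best exponent for a given $n$ is not determined here.

The budgeted uncertainty of [13] can also be accommodated. Suppose that all $\Delta_j>0$ and that $\sum_j|\xi_j-\bar\xi_j|/\Delta_j\le\Lambda$ is added to the definition of $\Xi$, with $\Lambda\ge0$. Writing $x=\Pi_p\chi_l$, linear programming duality replaces $\beta_{lp}$ by

$$\min_{\lambda\ge0}\Big\{(\Lambda-q)\lambda+\tfrac12\sum_{j=1}^q\big(|a^{jp}\cdot x-\lambda|+|a^{jp}\cdot x+\lambda|\big)\Big\}.$$

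Part (i), applied to $2q$ vectors in dimension $n+1$, again gives an exact linear program with $O(q^{1-c}rM)$ constraints besides the control bounds, now with the constants for $n+1$.
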